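# The Self-Adaptive Relaxed-PPA Method Approaches a Bounded Solution Set without Lagrange Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem for Fu's self-adaptive relaxed proximal point method requires a Lagrange multiplier, which a solvable linearly constrained convex program need not have. We remove this requirement for finite-dimensional problems with a nonempty bounded solution set. The method is unchanged, and its metric is assumed to be eventually fixed, as in the original analysis. We prove that the primal iterates, without averaging, are bounded and approach the solution set. They therefore converge if the solution is unique. The last-iterate residual is $O(k^{-\beta/2})$ for an explicit $\beta>0$, and the objective error has an explicit vanishing bound. The theorem also covers the Chambolle–Pock method, with $\beta=1$. Two examples show that boundedness of the solution set cannot be dropped and that the primal iterates need not converge to a single point.

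## 1. Introduction

Our subject is the convex program

$$\min\{\theta(x)\mid Ax=b\ (\text{or } Ax\ge b),\ x\in\mathcal X\},\tag{1}$$

where $\theta:\mathbb R^n\to\mathbb R$ is convex, $A\in\mathbb R^{m\times n}$, and $\mathcal X$ is closed and convex. Basis pursuit and correlation matrix calibration are typical instances. We use two assumptions.

**Assumption 1.** The solution set $\mathcal X^*$ of (1) is nonempty and bounded. The optimal value is denoted by $\theta^*$.

**Assumption 2.** The minimizer of $\theta(x)+\frac r2\|x-a\|^2$ over $\mathcal X$ can be computed for every $r>0$ and $a\in\mathbb R^n$.

Fu [1] proposed a self-adaptive relaxation of the proximal point algorithm (PPA) for (1). Its main theorem [1, Theorems 10 and 11] says that the iterates contract towards the saddle points of the Lagrangian and converge to one of them. The existence of a saddle point is inferred there from $\mathcal X^*\ne\emptyset$. This inference needs a constraint qualification, and it fails already for a $3\times3$ correlation matrix with one prescribed entry (Section 6.1). Such failures are common in conic programming [2].

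Recent adaptive and accelerated primal-dual methods also assume a saddle point [3–5]. Without one, the closest result we know is due to Malitsky [6]. It concerns the *averaged* iterates of the Chambolle–Pock method with constant stepsizes. Section 3 gives details.

We prove the following for the method of [1], under Assumptions 1 and 2 and with its metric eventually fixed.

1. The primal iterates are bounded, and their distance to $\mathcal X^*$ tends to zero. No multiplier or averaging is needed, and the adaptive corrector stepsize is retained.
2. The squared residuals have uniformly bounded sums over the windows $[k/2,k]$. The last-iterate residual decays polynomially, and the objective error obeys an explicit bound.
3. If $\mathcal X^*$ is unbounded, the method can fail from every starting point. If $\mathcal X^*$ is a segment, the primal iterates can fail to converge from every starting point.

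To our knowledge, the first statement is new even for the Chambolle–Pock method. The difficulty is that without a multiplier the dual iterates tend to infinity. There is then no point to contract towards, and a small residual no longer implies a small objective error. We replace the missing saddle point by a moving sequence of exact proximal steps.

Section 2 collects preliminary estimates, Section 3 reviews related results, and Section 4 describes the method. Section 5 proves the theorems. Section 6 contains an application and the two counterexamples, and Section 7 concludes.

## 2. Preliminaries

Let $\Lambda=\mathbb R^m$ for equality constraints and $\Lambda=\mathbb R^m_+$ for inequality constraints. Put $\Omega=\mathcal X\times\Lambda$ and

$$L(x,\lambda)=\theta(x)-\lambda^T(Ax-b).$$

With $N$ denoting normal cones, define for $v=(y,\mu)\in\Omega$

$$F(v)=\big(\partial\theta(y)-A^T\mu+N_{\mathcal X}(y)\big)\times\big(Ay-b+N_\Lambda(\mu)\big).$$

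This operator is a subdifferential plus a skew-symmetric linear map, so it is maximal monotone. Its zeros are the saddle points of $L$. The inclusion $g=(p,q)\in F(v)$ means that, for all $u=(x,\lambda)\in\Omega$,

$$L(x,\mu)-L(y,\mu)\ge p^T(x-y),\qquad L(y,\mu)-L(y,\lambda)\ge q^T(\lambda-\mu).\tag{2}$$

Adding these inequalities gives

$$L(y,\lambda)-L(x,\mu)\le g^T(v-u).\tag{3}$$

We measure infeasibility and dual suboptimality by

$$\psi(x)=\max_{\lambda\in\Lambda,\ \|\lambda\|\le1}\lambda^T(b-Ax),\qquad \delta(\lambda)=\theta^*-\inf_{x\in\mathcal X}L(x,\lambda).$$

Thus $\psi(x)$ is $\|b-Ax\|$ or $\|(b-Ax)_+\|$. For $x^*\in\mathcal X^*$ and $\mu\in\Lambda$ we have $L(x^*,\mu)\le\theta^*$. Hence $\delta\ge0$ on $\Lambda$, and the multipliers are the zeros of $\delta$ in $\Lambda$. Moreover, (3) yields

$$g^T\big(v-(x^*,\lambda)\big)\ge-\delta(\lambda)\qquad(g\in F(v),\ \lambda\in\Lambda).\tag{4}$$

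We fix some $x^*\in\mathcal X^*$. The letter $C$ denotes constants that may depend on the problem, the parameters of the method and the starting point, but never on an iteration index.

**Lemma 3.** *Under Assumption 1, $\inf_\Lambda\delta=0$. Also, there are $t_0,c>0$ such that $\theta(x)+t_0\psi(x)\ge c\|x\|-C$ on $\mathcal X$.*

*Proof.* Let $f_t=\theta+t\psi$. Choose $\rho$ so that $\mathcal X^*$ lies in the open ball of radius $\rho$ about $x^*$. Let $B$ and $B'$ be the intersections of $\mathcal X$ with the closed ball and with its boundary, respectively.

On a compact subset of $\mathcal X$, the minimum of $f_t$ increases, as $t\to\infty$, to the minimum of $\theta$ over the feasible points of that subset ($+\infty$ if there are none). Therefore $\min_Bf_t\to\theta^*$, and there are $t_0,c>0$ with $f_t\ge\theta^*+c\rho$ on $B'$ for all $t\ge t_0$.

Since $f_t$ is convex and $f_t(x^*)=\theta^*$, it follows that $f_t(x)\ge\theta^*+c\|x-x^*\|$ on $\mathcal X\setminus B$. This proves the second claim and shows that $\inf_{\mathcal X}f_t\to\theta^*$.

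Finally, $f_t(x)$ is the maximum of $L(x,\lambda)$ over $\lambda\in\Lambda$ with $\|\lambda\|\le t$. The minimax theorem for a continuous convex-concave function on closed convex sets, one of them bounded [7, Corollary 37.3.2], gives

$$\inf_{\lambda\in\Lambda,\ \|\lambda\|\le t}\delta(\lambda)=\theta^*-\inf_{\mathcal X}f_t.\tag{5}$$

Letting $t\to\infty$ proves the first claim. □

For $k\ge1$ define

$$\omega(k)=\inf_{\lambda\in\Lambda}\Big\{\delta(\lambda)+\frac{1+\|\lambda\|^2}{k}\Big\},\qquad R_k=\sqrt{k\,\omega(k)}.\tag{6}$$

By Lemma 3, $\omega(k)$ is finite and decreases to zero. The sequence $R_k$ is nondecreasing and $R_k\ge1$. If a multiplier exists, then $\omega(k)=O(1/k)$.

**Lemma 4.** *Under Assumption 1, let $v=(y,\mu)$, $g\in F(v)$ and $\sigma=\|g\|(1+\|v\|)$. Then*

$$\psi(y)\le\|g\|,\qquad\theta(y)-\theta^*\le C\sigma,\qquad\|y\|+|L(v)|\le C(1+\sigma).$$

*Proof.* In the second inequality of (2), take $\lambda=\mu+\lambda'$ with $\lambda'\in\Lambda$ and $\|\lambda'\|\le1$. This gives $\psi(y)\le\|q\|$. Inequality (3) with $u=(x^*,0)$ gives the bound on $\theta(y)$. These two bounds and Lemma 3 give the bound on $\|y\|$.

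Fix $\lambda^\circ\in\Lambda$ with $\delta(\lambda^\circ)<\infty$. By (2),

$$\theta^*-\delta(\lambda^\circ)-\|q\|\,\|\lambda^\circ-\mu\|\le L(v)\le\theta^*+\|p\|\,\|y-x^*\|,\tag{7}$$

which bounds $|L(v)|$. □

## 3. The Existing Related Methods

### 3.1. Contraction methods

For a symmetric positive definite matrix $G$, write $\langle u,v\rangle_G=u^TGv$ and $\|u\|_G^2=u^TGu$. The relaxed form of PPA is

$$G(u^k-\tilde u^k)\in F(\tilde u^k),\qquad u^{k+1}=u^k-\gamma(u^k-\tilde u^k),\qquad\gamma\in(0,2).\tag{8}$$

When $G$ is a multiple of the identity, (8) is the relaxed proximal method of multipliers [8]. The choice

$$G=\begin{pmatrix}rI&-A^T\\-A&sI\end{pmatrix},\qquad rs>\|A^TA\|,$$

separates the two subproblems and gives the contraction method of He and Yuan [9]. For $\gamma=1$ this is the Chambolle–Pock method [10].

The method of [1] replaces the condition on $rs$ by a local test. Xu and He [3] give related predictor-corrector schemes with a fixed metric and varying proximal parameters. All these analyses use the decrease of the distance to a saddle point.

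### 3.2. Results without a multiplier

For equality constraints, Malitsky [6] shows that the cluster points of the averaged Chambolle–Pock iterates are solutions, provided the solution set is bounded and the objective is bounded below.

For Douglas–Rachford splitting and ADMM, Ryu, Liu and Yin [11] assume only a zero duality gap. They obtain asymptotic feasibility, and optimality of the averages and of the lower limit of the objective values. Bauschke and Moursi [12] prove convergence of the Douglas–Rachford shadow sequence for possibly inconsistent problems, but require a solution of a shifted optimality system.

The augmented Lagrangian method can be analyzed without dual attainment because it is a proximal ascent method for the dual function; see [13]. The methods considered here do not have that interpretation.

## 4. The General Self-Adaptive Relaxed-PPA Method

We recall the method of [1]. Let

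$$M=\begin{pmatrix}rI&A^T\\0&sI\end{pmatrix},\qquad H=\begin{pmatrix}rI&0\\0&sI\end{pmatrix}.$$

The metrics proposed in [1] are $G=H$ and $G=MH^{-1}M^T$.

**Algorithm 1 (Fu [1]).** Choose $\gamma\in(0,2)$, $r,s>0$ and $u^0=(x^0,\lambda^0)$.

*Step 1 (predictor).* Compute
$$\tilde x^k=\arg\min_{x\in\mathcal X}\Big\{L(x,\lambda^k)+\frac r2\|x-x^k\|^2\Big\},\qquad\tilde\lambda^k=P_\Lambda\Big[\lambda^k-\frac1s(A\tilde x^k-b)\Big].$$

*Step 2 (test).* Put $g^k=M(u^k-\tilde u^k)$, $d^k=G^{-1}g^k$ and $\varphi_k=(g^k)^T(u^k-\tilde u^k)$. If $\varphi_k<\frac14\|d^k\|_G^2$, enlarge the parameters $r,s$ and return to Step 1.

*Step 3 (corrector).* Set $u^{k+1}=u^k-\alpha_kd^k$, where $\alpha_k=\gamma\varphi_k/\|d^k\|_G^2$.

*Step 4 (adjustment).* Optionally reduce or rebalance $r,s$, and continue with $k+1$.

The dual-primal variant reverses the two updates in Step 1 and uses $M=\left(\begin{smallmatrix}rI&0\\-A&sI\end{smallmatrix}\right)$. If $d^k=0$, then $u^k$ is a saddle point, and we continue the sequence as a constant one.

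In [1], Step 4 changes the parameters only finitely often. The enlargements in Step 2 then stop as well [1, Lemma 5], so $r$, $s$ and $G$ are eventually constant. Our analysis needs only the following properties, which are a version of the hybrid proximal extragradient conditions of Solodov and Svaiter [14].

**Definition 5.** A sequence $\{u^k,\tilde u^k,d^k,\alpha_k\}$ is *admissible* if there are a symmetric positive definite $G$ and constants $\gamma\in(0,2)$, $\kappa>0$ and $0<\underline\alpha\le\bar\alpha$ such that, for all $k$,

$$Gd^k\in F(\tilde u^k),\qquad u^{k+1}=u^k-\alpha_kd^k,\qquad\underline\alpha\le\alpha_k\le\bar\alpha,$$

$$\alpha_k\|d^k\|_G^2\le\gamma\langle d^k,u^k-\tilde u^k\rangle_G,\qquad\|u^k-\tilde u^k\|_G\le\kappa\|d^k\|_G.\tag{9}$$

**Lemma 6.** *Consider a run of Algorithm 1 or its dual-primal variant in which $G$ is eventually constant and $r,s$ are bounded away from zero. After finitely many iterations are discarded, the run is admissible. Every run of (8) is admissible, and its residual $\|d^k\|_G$ is nonincreasing.*

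*Proof.* The optimality conditions of Step 1 say that $g^k\in F(\tilde u^k)$. The definition of $\alpha_k$ gives the first inequality of (9), and the test gives $\alpha_k\ge\gamma/4$. The matrices $M^{-1}$ are uniformly bounded, so $u^k-\tilde u^k=M^{-1}Gd^k$ gives the second inequality. The Cauchy–Schwarz inequality then gives $\alpha_k\le\gamma\kappa$.

For (8), take $d^k=u^k-\tilde u^k$, $\alpha_k=\gamma$ and $\kappa=1$. Monotonicity of $F$ gives $\gamma\langle d^k-d^{k+1},d^k\rangle_G\ge\|d^k-d^{k+1}\|_G^2$. Hence

$$\|d^{k+1}\|_G^2\le\|d^k\|_G^2-(2/\gamma-1)\|d^k-d^{k+1}\|_G^2.\qquad\square$$

## 5. Convergence Analysis

Throughout this section the sequence is admissible and, except in Corollary 13, Assumption 1 holds. Put $\nu=2/\gamma-1>0$. We use the equivalence of $\|\cdot\|$ and $\|\cdot\|_G$ without comment.

We begin with the usual contraction inequality, which now has an error term.

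**Lemma 7.** *For every $\lambda\in\Lambda$ and $u=(x^*,\lambda)$,*

$$\|u^{k+1}-u\|_G^2\le\|u^k-u\|_G^2-\nu\alpha_k^2\|d^k\|_G^2+2\alpha_k\delta(\lambda).\tag{10}$$

*Consequently, $\|u^i\|+\|\tilde u^i\|\le CR_k$ for $i\le k$, and $\sum_{i\le k}\|d^i\|_G^2\le CR_k^2$.*

*Proof.* Expanding the square and using (9) gives

$$\|u^{k+1}-u\|_G^2\le\|u^k-u\|_G^2-\nu\alpha_k^2\|d^k\|_G^2-2\alpha_k\langle d^k,\tilde u^k-u\rangle_G.\tag{11}$$

Now (4) gives (10). Summing (10) bounds $\|u^i\|^2$ and $\sum_{i\le k}\|d^i\|_G^2$ by $C(1+\|\lambda\|^2+k\delta(\lambda))$. Take the infimum over $\lambda$. The bound on $\tilde u^i$ follows from (9). □

Since $R_k$ may be unbounded, Lemma 7 controls neither the primal iterates nor the last residual. We therefore introduce a comparison sequence, which is used only in the proofs.

Given an index $j$, put $v^j=\tilde u^j$ and $w^j=d^j$. For $i\ge j$ define

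$$v^{i+1}=v^i-\alpha_iw^{i+1},\qquad Gw^{i+1}\in F(v^{i+1}).\tag{12}$$

These are exact proximal steps with the stepsizes of the algorithm. They exist by Minty's theorem, because $F$ is maximal monotone. We call (12) the *reference sequence started at $j$*.

**Lemma 8.** *Let $\varepsilon=\|d^j\|_G$. For $j\le i\le k$ we have $\|w^i\|_G\le\varepsilon$ and $\|v^i\|\le CR_k$. For $k>j$,*

$$\sum_{i=j}^{k-1}\|w^{i+1}\|_G^2\le C(1+\varepsilon R_k)(1+\varepsilon\sqrt k).\tag{13}$$

*Proof.* Monotonicity of $F$ gives $\langle w^i-w^{i+1},w^{i+1}\rangle_G\ge0$. As in the classical analysis of PPA [15], it follows that

$$\|w^{i+1}\|_G^2+\|w^{i+1}-w^i\|_G^2\le\|w^i\|_G^2.$$

Thus $\|w^i\|_G\le\varepsilon$, and by the Cauchy–Schwarz inequality

$$\sum_{i=j}^{k-1}\|w^{i+1}-w^i\|_G\le\varepsilon\sqrt k.\tag{14}$$

By (4), $\|v^{i+1}-u\|_G^2\le\|v^i-u\|_G^2+2\alpha_i\delta(\lambda)$ for $u=(x^*,\lambda)$. Summing, using $\|v^j\|\le CR_k$ and optimizing over $\lambda$ gives $\|v^i\|\le CR_k$.

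Write $v^i=(y^i,\mu^i)$ and $Gw^i=(p^i,q^i)$. Apply the first inequality of (2) at $v^i$ and the second at $v^{i+1}$:

$$L(v^{i+1})-L(v^i)\ge(p^i)^T(y^{i+1}-y^i)+(q^{i+1})^T(\mu^i-\mu^{i+1}).$$

On the other hand, (12) gives

$$\alpha_i\|w^{i+1}\|_G^2=(p^{i+1})^T(y^i-y^{i+1})+(q^{i+1})^T(\mu^i-\mu^{i+1}).$$

Eliminating the term containing $q^{i+1}$, we obtain

$$\alpha_i\|w^{i+1}\|_G^2\le L(v^{i+1})-L(v^i)+(p^i+p^{i+1})^T(y^i-y^{i+1}).$$

The last term involves only primal quantities. It equals

$$2(p^i)^Ty^i-2(p^{i+1})^Ty^{i+1}+(p^{i+1}-p^i)^T(y^i+y^{i+1}).$$

Summing over $i$ and using (14) gives

$$\underline\alpha\sum_{i=j}^{k-1}\|w^{i+1}\|_G^2\le L(v^k)-L(v^j)+C\varepsilon\sqrt k\max_{j\le i\le k}\|y^i\|.\tag{15}$$

By Lemma 4, $\|y^i\|+|L(v^i)|\le C(1+\varepsilon R_k)$. This proves (13). □

The next lemma shows that the algorithm follows the reference sequence. Comparisons between discretizations of a monotone evolution go back to Kobayashi [16]; see also [17]. Here we also need the residual sum on the left-hand side.

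**Lemma 9.** *For the reference sequence started at $j$ and every $k\ge j$,*

$$\|u^k-v^k\|_G^2+\frac{\nu\underline\alpha^2}{2}\sum_{i=j}^{k-1}\|d^i\|_G^2\le\kappa^2\|d^j\|_G^2+\frac{2\kappa^2}{\nu}\sum_{i=j}^{k-1}\|w^{i+1}\|_G^2.\tag{16}$$

*Proof.* Let $z^i=u^i-v^i$. For fixed $i$, abbreviate $d=d^i$, $w=w^{i+1}$, $\alpha=\alpha_i$ and $\Delta=u^i-\tilde u^i$. Then

$$z^{i+1}=z^i-\alpha(d-w),\qquad\tilde u^i-v^{i+1}=z^i-\Delta+\alpha w.$$

Monotonicity of $F$ gives $\langle d-w,z^i\rangle_G\ge\langle d-w,\Delta-\alpha w\rangle_G$. Together with (9), this yields

$$\begin{aligned}\|z^{i+1}\|_G^2-\|z^i\|_G^2&\le-2\alpha\langle d-w,\Delta\rangle_G+\alpha^2\big(\|d\|_G^2-\|w\|_G^2\big)\\&\le-\nu\alpha^2\|d\|_G^2+2\alpha\kappa\|w\|_G\|d\|_G\\&\le-\frac\nu2\alpha^2\|d\|_G^2+\frac{2\kappa^2}{\nu}\|w\|_G^2.\end{aligned}$$

Sum over $i$ and use $\|z^j\|_G\le\kappa\|d^j\|_G$. □

With a multiplier, (10) makes the squared residuals summable. The following theorem is the substitute that remains valid without one.

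**Theorem 10.** *Under Assumption 1, every admissible sequence satisfies*

$$\sup_{k\ge1}\ \sum_{k/2\le i\le k}\|d^i\|_G^2<\infty.\tag{17}$$

*Proof.* Let $E_l=\sum_{2^l\le i<2^{l+1}}\|d^i\|_G^2$. Choose $j\in[2^l,2^{l+1})$ with $\varepsilon^2:=\|d^j\|_G^2\le2^{-l}E_l$, and put $k=2^{l+2}$. Lemmas 8 and 9 give

$$E_{l+1}\le C\big[\varepsilon^2+(1+\varepsilon R_k)(1+\varepsilon\sqrt k)\big].$$

Here $\varepsilon\sqrt k\le2\sqrt{E_l}$, $\varepsilon R_k\le2\sqrt{\omega(k)E_l}$ and $\varepsilon^2\le4\omega(k)E_l$. Since $\omega$ is bounded,

$$E_{l+1}\le C\Big(1+\sqrt{E_l}+\sqrt{\omega(2^{l+2})}\,E_l\Big).$$

Since $\omega(k)\to0$, there is $C'$ such that $E_{l+1}\le C'+E_l/2$ for all large $l$. Thus $\{E_l\}$ is bounded. Each window $[k/2,k]$ is covered by two dyadic blocks. □

Theorem 10 gives a small residual somewhere in each window. To reach the last iterate we use the hole-filling argument of Widman [18], borrowed from elliptic regularity theory. Define

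$$K=\frac{2\kappa^2(\nu+4)}{\nu^2\underline\alpha^2},\qquad\beta=\min\{1,\log_2(1+1/K)\}.\tag{18}$$

If $\|d^k\|_G$ is nonincreasing, set $\beta=1$ instead.

**Lemma 11.** *For all integers $k,T$ with $1\le T\le k/2$,*

$$S_k(T):=\sum_{i=k-T+1}^k\|d^i\|_G^2\le C(T/k)^\beta.\tag{19}$$

*Proof.* If the residual is nonincreasing, (17) gives $\|d^i\|_G^2\le C/i$, and (19) follows.

In general, suppose that $2T\le k/2$. Choose $j\in[k-2T+1,k-T]$ with

$$T\|d^j\|_G^2\le S_k(2T)-S_k(T).$$

Apply (16) with $k+1$ in place of $k$. There are at most $2T$ reference residuals, each of norm at most $\|d^j\|_G$. Therefore

$$S_k(T)\le KT\|d^j\|_G^2\le K\big(S_k(2T)-S_k(T)\big),$$

so $S_k(T)\le2^{-\beta}S_k(2T)$. Double $T$ repeatedly until it lies in $(k/4,k/2]$, and then apply (17). □

**Theorem 12.** *Suppose Assumption 1 holds and the sequence is admissible. In particular, it may be any run covered by Lemma 6. Then the following hold.*

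1. *The sequences $\{x^k\}$ and $\{\tilde x^k\}$ are bounded, and*
$$\operatorname{dist}(x^k,\mathcal X^*)\to0,\qquad\operatorname{dist}(\tilde x^k,\mathcal X^*)\to0.$$
*If (1) has a unique solution, both sequences converge to it.*

2. *For all $k\ge1$,*
$$\|d^k\|_G+\psi(\tilde x^k)\le Ck^{-\beta/2},\qquad|\theta(\tilde x^k)-\theta^*|\le C\,\omega(k)^{\beta/2}.\tag{20}$$
*For the methods (8), these bounds hold with $\beta=1$.*

3. *If a multiplier exists, $u^k$ converges to a saddle point. Otherwise $\|\lambda^k\|\to\infty$.*

*Proof.* Lemma 11 with $T=1$ bounds $\|d^k\|_G$, and Lemma 4 then bounds $\psi(\tilde x^k)$. Finitely many indices can always be absorbed into $C$.

Let $k$ be so large that $T=\lceil R_k^2\rceil\le2k\omega(k)\le k/2$. By Lemma 11 there is $j\in[k-T+1,k]$ such that $\varepsilon=\|d^j\|_G$ satisfies

$$R_k^2\varepsilon^2\le T\varepsilon^2\le C\omega(k)^\beta.\tag{21}$$

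Start the reference sequence at $j$, and let $y$ be the primal part of $v^k$. By Lemmas 8 and 9,

$$\|u^k-v^k\|^2\le CT\varepsilon^2,\qquad\|Gw^k\|(1+\|v^k\|)\le C\varepsilon R_k.$$

By (21) and Lemma 4, $y$ is bounded independently of $k$, and

$$\|x^k-y\|\le C\omega(k)^{\beta/2},\qquad\theta(y)-\theta^*\le C\omega(k)^{\beta/2},\qquad\psi(y)\le C\varepsilon.$$

For a lower bound on $\theta(y)$, use (6) to choose $\lambda\in\Lambda$ with $\delta(\lambda)\le2\omega(k)$ and $\|\lambda\|\le\sqrt2R_k$. Then

$$\theta(y)-\theta^*\ge-\delta(\lambda)-\|\lambda\|\psi(y)\ge-C\omega(k)^{\beta/2}.$$

Since $\omega(k)\ge1/k$, we also have $\|\tilde x^k-x^k\|\le Ck^{-\beta/2}\le C\omega(k)^{\beta/2}$. Thus both primal sequences are bounded. The convex function $\theta$ is Lipschitz continuous on bounded sets, so (20) follows.

Every cluster point of $\{\tilde x^k\}$ lies in $\mathcal X$, is feasible, and has value $\theta^*$. This proves part 1.

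If $\{\lambda^k\}$ has a bounded subsequence, then $\{u^k\}$ and $\{\tilde u^k\}$ have a common cluster point $u^\infty$. Since $d^k\to0$ and the graph of $F$ is closed, $u^\infty$ is a saddle point. Hence $\|\lambda^k\|\to\infty$ when there is no multiplier.

If a multiplier exists, we argue as in [1]. Inequality (10) shows that $\{u^k\}$ is bounded, so it has such a cluster point $u^\infty$. Applying (10) with $u=u^\infty$ shows that the whole sequence converges. □

The next consequence has a hypothesis on the run in place of Assumption 1.

**Corollary 13.** *Suppose (1) is feasible and the sequence is admissible. If $\{\tilde x^k\}$ is bounded, then each of its cluster points solves (1).*

*Proof.* Intersect $\mathcal X$ with any closed ball containing all $\tilde x^k$ and a feasible point. The inequalities (2) remain valid, so the sequence is admissible for the restricted problem, which satisfies Assumption 1. By Theorem 12, each cluster point solves every such restricted problem. It therefore solves (1). □

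**Remark 14.** If $\mathcal X$ is bounded, Theorem 10 is also informative when multipliers exist but are large. Take $\lambda^\circ=0$ in (7) and use $R_k^2\le1+k\delta(0)$. The right-hand side of (15) is then at most $C(1+\varepsilon\sqrt k)$. Lemma 7 bounds $E_0$ and $2^{-l}E_l$, so the proof of Theorem 10 gives $E_{l+1}\le C(1+\sqrt{E_l})$.

The constants depend only on $\sup_{\mathcal X}\|x\|$, $\theta^*-\min_{\mathcal X}\theta$, $u^0$ and the quantities in Definition 5. Thus the bound (17), and the residual bound in (20), are independent of the size of the multipliers. The usual bound obtained from (10) grows with $\|\lambda^0-\lambda^*\|$.

**Remark 15.** Suppose $\theta(x)\ge\theta^*-C\psi(x)^\eta$ on $\mathcal X$ for some $\eta\in(0,1)$. Then the right-hand side of (5) is $O(t^{-\eta/(1-\eta)})$. Optimizing over $t$ in (6) gives $\omega(k)=O(k^{-\eta/(2-\eta)})$, so the objective error in (20) also decays polynomially.

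## 6. An Application and Two Counterexamples

### 6.1. A nearest correlation matrix problem

Minimize $\theta(Y)=\frac12\|Y-Y_0\|_F^2$ over positive semidefinite $3\times3$ matrices, subject to $\operatorname{diag}Y=(1,1,1)$ and $Y_{12}=1$, where

$$Y_0=\begin{pmatrix}1&1&1/2\\1&1&-1/2\\1/2&-1/2&1\end{pmatrix}.$$

Feasibility forces $Y_{13}=Y_{23}$. Hence the unique solution $Y^*$ has $Y^*_{13}=Y^*_{23}=0$, and $\theta^*=1/2$.

A multiplier would give a positive semidefinite matrix $Z$ with $ZY^*=0$ and $Z_{13}=(Y^*-Y_0)_{13}=-1/2$. But $Y^*e_3=e_3$, so $Ze_3=0$. No multiplier exists, and the conclusion of [1, Theorem 11] fails. Theorem 12 nevertheless shows that the primal iterates converge to $Y^*$.

If $Y\succeq0$ and $\psi(Y)\le1$, then

$$(Y_{13}-Y_{23})^2\le(Y_{11}+Y_{22}-2Y_{12})Y_{33}\le8\psi(Y).$$

Also $\theta(Y)\ge\frac12-|Y_{13}-Y_{23}|$ and $\theta(Y)\ge0$. Therefore $\theta\ge\theta^*-\sqrt{8\psi}$ on the whole cone, and Remark 15 gives $\omega(k)=O(k^{-1/3})$.

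### 6.2. Boundedness of the solution set cannot be dropped

In both remaining examples we minimize $\theta(x)=x_3$ over $\mathcal X\subset\mathbb R^3$ subject to $x_1=0$, and $\theta^*=0$. Writing $Gd^k=(p^k,q^k)$, we have

$$n^k:=p^k-e_3+\tilde\lambda^ke_1\in N_{\mathcal X}(\tilde x^k).\tag{22}$$

The first example is a standard degenerate conic program.

**Proposition 16.** *Let $\mathcal X=\{x\mid x_1,x_2\ge0,\ x_3^2\le x_1x_2\}$, so that $\mathcal X^*$ is the ray $\{(0,x_2,0)\mid x_2\ge0\}$. Every admissible sequence satisfies $\liminf_k\theta(\tilde x^k)<\theta^*$. In particular, $\operatorname{dist}(\tilde x^k,\mathcal X^*)\not\to0$.*

*Proof.* Suppose that $\liminf_k\theta(\tilde x^k)\ge0$. By (3), $\langle d^k,\tilde u^k\rangle_G\ge\theta(\tilde x^k)$. Summing (11) with $u=0$ gives

$$\|u^k\|^2+\sum_{i<k}\|d^i\|^2=o(k).$$

Hence $\rho_k:=\max_{i\le k}\|\tilde u^i\|=o(\sqrt k)$, and $\|p^i\|\le1/2$ for all but $o(k)$ indices $i<k$.

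Since $\mathcal X$ is a cone, $(n^i)^Tx\le0$ for every $x\in\mathcal X$. Taking $x=e_2$ gives $p_2^i\le0$. Taking $x=(1/t,t,-1)$ with $t=4(1+\rho_k)$ gives, whenever $i<k$ and $\|p^i\|\le1/2$,

$$-p_2^i\ge\frac{1-p_3^i}{t}-\frac{|p_1^i+\tilde\lambda^i|}{t^2}\ge\frac1{4t}.$$

The second coordinate of $G(u^k-u^0)$ is therefore

$$-\sum_{i<k}\alpha_ip_2^i\ge\frac{\underline\alpha\,(k-o(k))}{16(1+\rho_k)}.$$

This contradicts $\|u^k\|=o(\sqrt k)$. □

### 6.3. The primal iterates need not converge to a point

The next construction is in the spirit of the oscillating convex examples of Bolte and Pauwels [19]. Put $t_l=16^l$ and

$$a_l(x)=t_lx_1+\frac{2+(-1)^lx_2}{t_l},$$

$$\mathcal X=\{x\mid x_1\ge0,\ |x_2|\le1,\ x_3+a_l(x)\ge0\text{ for all }l\ge0\}.$$

The solution set is the segment $\{0\}\times[-1,1]\times\{0\}$.

**Proposition 17.** *For this problem, suppose the second coordinate vector is an eigenvector of $G$. This holds for all the metrics specified in Sections 3 and 4. Then $\{x^k\}$ does not converge for any admissible sequence.*

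*Proof.* Since $a_l(x)\ge2\sqrt{x_1}$ for $x_1\ge0$ and $|x_2|\le1$, the set $\mathcal X$ contains all the points $(x_1,x_2,-2\sqrt{x_1})$ in that range. Hence there is no multiplier. By Theorem 12,

$$p^k\to0,\qquad|\tilde\lambda^k|\to\infty,\qquad\tilde\lambda^{k+1}-\tilde\lambda^k\to0.$$

For large $k$, (22) gives $n_3^k<0$. This forces $\tilde x_1^k>0$. Otherwise $\tilde x^k_3\ge0$, and the normal cone inequality would fail at $(\xi,\tilde x_2^k,-2\sqrt\xi)$ for small $\xi>0$.

Near a point with $x_1>0$, the set $\mathcal X$ is polyhedral, and the active indices minimize $a_l(x)$. At most two indices do so, and they are consecutive. Indeed, if $l$ and $l'\ge l+2$ were both minimizers, then $x_1(t_{l'}-t_l)<3/t_l$. This would imply

$$a_{l+1}(x)<\frac{16}{85t_l}+\frac3{16t_l}<\frac1{t_l}<a_l(x),$$

a contradiction.

Consequently, for each large $k$, (22) provides $l$, $\tau\in[0,1]$ and $\zeta\in N_{[-1,1]}(\tilde x_2^k)$ such that

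$$-\frac{\tilde\lambda^k+p_1^k}{1-p_3^k}=(1+15\tau)t_l,\qquad p_2^k=-(1-p_3^k)\frac{(-1)^l}{t_l}\Big(1-\frac{17\tau}{16}\Big)+\zeta.\tag{23}$$

If $k$ is large and $|\tilde\lambda^k|\in[3t_l,5t_l]$, then the first equation holds with this $l$ and with $\tau\le1/2$.

Suppose that $x^k$ converges and that the limit of $x_2^k$ is less than $1$. Then $\zeta\le0$ for large $k$. By (23), $p_2^k\le-1/(4t_l)$ whenever $k$ is large, $l$ is even and $|\tilde\lambda^k|\in[3t_l,5t_l]$.

The sequence $|\tilde\lambda^k|$ tends to infinity with vanishing increments. For every large even $l$, it therefore spends at least $t_l$ consecutive iterations in this interval, and these iterations become arbitrarily late as $l$ grows. Since

$$x_2^{k+1}=x_2^k-\alpha_kp_2^k/G_{22},$$

each such passage increases $x_2^k$ by at least $\underline\alpha/(4G_{22})$. This contradicts convergence.

If the limit of $x_2^k$ is $1$, then $\zeta\ge0$ for large $k$. The same argument with odd $l$ gives decreases of the same size. □

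## 7. Conclusions

When the solution set is nonempty and bounded and the metric is eventually fixed, the self-adaptive relaxed-PPA method solves (1) whether or not a Lagrange multiplier exists. Its primal iterates approach the solution set, with explicit last-iterate bounds on the residual and the objective error. Propositions 16 and 17 show that the boundedness hypothesis cannot be omitted and that approach to the solution set cannot be strengthened to convergence to a point.

Two questions remain. We do not claim that the exponent (18) is sharp, and its best value for the adaptive corrector is not determined here. Our argument also uses a positive definite metric, so it does not cover Douglas–Rachford splitting or ADMM as it stands.
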